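# The Number of Monte Carlo Draws Is a Penalty Parameter in SURE-tuned Bridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the non-iterative Bridge regression of Loría and Bhadra (2022), which averages generalized ridge fits over $J$ vectors of local scales drawn from the prior. Its existing justification lets $J\to\infty$ with the data held fixed. We ask which estimator it computes at a given $J$ when there are many more covariates than observations. We show that it approximately solves a ridge-plus-Bridge optimization problem, with an explicit penalty that depends on $\log J$. For polynomially many draws the fit reduces to ridge regression, whatever the exponent $\alpha\in(0,2)$. For Gaussian designs we identify the limiting estimator for every $J$, including the exact posterior mean. When $\log J=o(n)$, we also find the limiting loss after tuning by Stein's unbiased risk estimate (SURE). In that range, $s$ equal signals are recovered if and only if $\log J\gg s(p/n)^{\alpha/(2-\alpha)}$. This can be polynomially smaller than the Kullback–Leibler threshold for importance sampling.

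## 1 Introduction

For a response $y\in\mathbb R^n$, a design $X\in\mathbb R^{n\times p}$ and a known variance $\sigma^2$, the Bayesian Bridge (Polson et al., 2014) can be written as

$$y\mid\beta\sim\mathcal N(X\beta,\sigma^2I),\qquad \beta_i\mid\lambda\overset{ind}{\sim}\mathcal N(0,\nu\lambda_i),\qquad\lambda\sim\mu .$$

The mixing law $\mu$ gives each $\beta_i$ an exponential power prior with exponent $\alpha$ (West, 1987). Given $\lambda$, the covariance of $y$ and the posterior mean of $\beta$ are

$$K_\lambda=\sigma^2I+\nu X\operatorname{diag}(\lambda)X^T,\qquad b_\lambda=\nu\operatorname{diag}(\lambda)X^TK_\lambda^{-1}y .$$

Loría and Bhadra (2022) avoid Markov chain Monte Carlo by drawing $J$ independent vectors from $\mu$. With $\mu_J$ their empirical distribution, the estimate is

$$\hat\beta_J(\nu)=\int b_\lambda\,dw(\lambda),\qquad dw(\lambda)\propto\mathcal N(y\mid0,K_\lambda)\,d\mu_J(\lambda),\tag{1}$$

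and $\nu$ is selected by SURE. We set $\mu_\infty=\mu$, so that $\hat\beta_\infty$ is the exact posterior mean.

The procedure is intended for $p\gg n$, where a feasible number of draws cannot be expected to represent the posterior of $\lambda$. What does it compute there? Three lines of work bear on this question.

1. Loría and Bhadra (2022, Theorem 4) give Monte Carlo variance bounds of order $1/J$. These carry the factor $\exp(\|y\|^2/\sigma^2)$, so they are informative only when $J$ is exponential in $n$.
2. The collapse of importance weights in high dimensions is studied by Bengtsson et al. (2008) and Agapiou et al. (2017). Chatterjee and Diaconis (2018) show that about $e^{\mathrm{KL}}$ draws are necessary and sufficient when the log density ratio is concentrated, where KL is the divergence of the target from the proposal. Their necessity statement concerns a worst-case integrand. It does not describe a given estimate below the threshold.
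3. For the exact posterior, Castillo et al. (2015) and Bhattacharya et al. (2016) show that Laplace priors can contract suboptimally around sparse vectors. These results do not involve $J$.

Our contributions are as follows.

1. For general designs that are not concentrated on a few columns, we identify the optimization problem that (1) solves.
2. For Gaussian designs, we obtain the limiting estimator, the limiting value of SURE, and the loss of the tuned procedure.
3. We determine how many draws consistency requires, and show that this can be far fewer than $e^{\mathrm{KL}}$.

Several ingredients are classical. In fixed dimension, sample clouds from light-tailed product measures can fill out $\ell_q$ balls (Fisher, 1969), and Lemma 2 is a high-dimensional matrix analogue. The separation into a bulk and a few large values is familiar from Nagaev (1969). The entropy budget $\log J$ is the mechanism of the random energy model (Derrida, 1981). The variational formula for $\|\cdot\|_\alpha^2$ appears in Micchelli and Pontil (2005).

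Section 2 treats general designs, and Section 3 treats Gaussian designs and SURE. Section 4 compares the formulas with published simulations, and Section 5 concludes.

## 2 A Penalized Likelihood Framework for the Monte Carlo Estimate

Fix $\alpha\in(0,2)$ and define

$$a=\frac\alpha2,\qquad\kappa=\frac{\alpha}{2-\alpha},\qquad\omega=\frac{\Gamma(3/\alpha)}{\Gamma(1/\alpha)},\qquad c=(1-a)(\alpha\omega)^\kappa .$$

Unmarked norms are Euclidean or operator norms. We write $\|g\|_q=(\sum_i|g_i|^q)^{1/q}$ for every $q>0$. The number of draws $J\in\{2,3,\dots,\infty\}$ may vary arbitrarily with $n$ and $p$.

Let $f_a$ be the positive stable density with Laplace transform $e^{-x^a}$. Take $T_i$ independent with density proportional to $t^{-1/2}f_a(t)$, and put $\lambda_i=1/(2\omega T_i)$. This is the hierarchy of Loría and Bhadra, with $\nu$ rescaled by a constant. The prior density of $\beta$ is proportional to $e^{-\pi_\nu(\beta)}$, where

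$$\pi_\nu(g)=(\omega/\nu)^a\sum_i|g_i|^\alpha .$$

Put $L=(c^{-1}\log J)^{1/\kappa}$. The penalty that $J$ draws impose turns out to be

$$\pi_{\nu,J}(g)=\begin{cases}\pi_\nu(g),&\text{if }(1-a)\pi_\nu(g)\le\log J,\\[2pt] \log J+\dfrac{\|g\|_\alpha^2}{2\nu L},&\text{otherwise.}\end{cases}\tag{2}$$

It agrees with the Bridge penalty up to a level set by $\log J$, and grows quadratically beyond it. To explain its form, define the cost $\mathcal I(v)=c\sum_iv_i^\kappa$ for $v\in[0,\infty)^p$.

**Lemma 1.** *We have $\mathbb E\lambda_i=1$ and $-\log\mathbb P(\lambda_i>x)\sim cx^\kappa$ as $x\to\infty$. With the convention $0/0=0$,*

$$\min_{\|v\|_\kappa\le r}\sum_i\frac{g_i^2}{v_i}=\frac{\|g\|_\alpha^2}{r},\qquad \pi_{\nu,J}(g)=\min_{\mathcal I(v)\le\log J}\Big\{\sum_i\frac{g_i^2}{2\nu v_i}+\mathcal I(v)\Big\}.\tag{3}$$

*For $\alpha\ge1$, the function $\pi_{\nu,J}$ is convex.*

The proof is in Appendix A.1.

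Let $P$ be the orthogonal projection onto the row space of $X$, and write $P[v]=P\operatorname{diag}(v)P$. Define $\phi(k)=\max_{|S|\le k}\|P[\mathbf 1_S]\|$. This is the largest share of any direction that $k$ columns can carry. It is subadditive in $k$, and at most $k\max_iP_{ii}$.

**Assumption A.** As $n,p\to\infty$, there are integers $k\ge\log p$ with $\phi(k)(\log p)^{1+4/\alpha}\to0$.

Set $M=(\log p)^{2/\alpha}$. We split each scale vector into small and large entries:

$$\lambda=\xi+u,\qquad\xi_i=\lambda_i\mathbf 1\{\lambda_i\le M\},\qquad u_i=\lambda_i\mathbf 1\{\lambda_i>M\}.$$

The next lemma says that the small entries average out, while the large ones explore the set $\{\mathcal I\le\log J\}$.

**Lemma 2.** *Under Assumption A, there are a sequence $\epsilon\to0$ and a set $\mathcal G$ of scale vectors such that the following hold with probability tending to one.*

1. *Every $\lambda\in\mathcal G$ satisfies $\|P[\xi]-P\|\le\epsilon$ and $\mathcal I(u)\le10k$. Moreover, $\int_{\mathcal G^c}(1+\|\lambda\|_1/p)\,d\mu_J\le e^{-k}$.*
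2. *We have $\int e^{(1-\epsilon)\mathcal I(u)}d\mu_J\le2$, and every draw satisfies $(1-\epsilon)\mathcal I(u)\le\log J$.*
3. *For every $v\ge0$ with $\mathcal I(v)\le\min(\log J,k)$,*
$$\mu_J\big\{\lambda\in\mathcal G:\ P[\lambda]\succeq(1-\epsilon)P[\mathbf 1+v],\ \mathcal I(u)\le\mathcal I(v)\big\}\ge\tfrac14e^{-\mathcal I(v)} .$$

*The error terms depend on $X$ only through an upper bound for $\phi(k)$.*

The proof is in Appendix A.2.

Now consider the objective

$$F(d,g)=\frac{\|y-X(d+g)\|^2}{2\sigma^2}+\frac{\|d\|^2}{2\nu}+\pi_{\nu,J}(g),\qquad F^*=\min_{d,g}F(d,g).\tag{4}$$

With an $\ell_1$ penalty on $g$, this is the lava objective, which Chernozhukov et al. (2017) designed for sums of dense and sparse signals. Let $g_\lambda$ be the restriction of $b_\lambda$ to the support of $u$, and put $d_\lambda=P(b_\lambda-g_\lambda)$. Then $Xb_\lambda=X(d_\lambda+g_\lambda)$. We write $K=K_{\mathbf 1}$.

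**Theorem 1.** *Under Assumption A, with probability tending to one,*

$$\int_{\mathcal G}\{F(d_\lambda,g_\lambda)-F^*\}\,dw\le o(1)\,(F^*+n),\tag{5}$$

*uniformly over all $y,\sigma,\nu$ with $\min(\log J,F^*)\le k$. The remaining weight satisfies*

$$w(\mathcal G^c)\le\det(K/\sigma^2)^{1/2}e^{2F^*+n-k},$$

*and it is zero when $\log J\le k$.*

The proof is in Appendix A.3. No model for $y$ is assumed. The comparison is with the global minimum of (4), even in the non-convex case $\alpha<1$.

**Corollary 1.** *Under Assumption A, with probability tending to one, the following hold uniformly in $y,\sigma,\nu$.*

1. *If $\alpha\ge1$, $\log J\le k$ and $(d^*,g^*)$ minimizes $F$, then $\|X\hat\beta_J-X(d^*+g^*)\|^2\le o(1)\,\sigma^2(F^*+n)$.*
2. *If $\log J=O(\log p)$, then $\|X\hat\beta_J-Xb_{\mathbf 1}\|\le o(1)\|y\|$ for each $\alpha$, where $b_{\mathbf 1}$ is the ridge estimate.*

The proof is in Appendix A.4.

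## 3 Risk and SURE under a Gaussian Design

From now on, $\beta$ denotes a deterministic true coefficient vector, which need not be sparse.

**Assumption B.** We observe $y=X\beta+\sigma z$. The entries of $X$ and $z$ are independent standard normals, independent of the draws. The constants $\sigma,B>0$ are fixed and $\|\beta\|\le B$. As $n\to\infty$, we have $\log p\le n$ and $p\ge n(\log p)^{3+4/\alpha}$.

In this model, $\|\hat\beta_J-\beta\|^2$ is the excess prediction error at a new design point. Define

$$\theta=\frac{\nu p}{\sigma^2+\nu p},\qquad H_\lambda=I-\sigma^2K_\lambda^{-1},\qquad\gamma_{\lambda,i}=\beta_i\,\frac{\theta nu_i/p}{1+\theta nu_i/p}.$$

Note that $Xb_\lambda=H_\lambda y$. The following lemma shows that each draw acts on $\beta$ coordinate by coordinate.

**Lemma 3.** *Under Assumption B, with probability tending to one, the conclusions of Lemma 2 and Theorem 1 hold with $k=\lceil n\log\log p\rceil$. Moreover, uniformly in $\lambda\in\mathcal G$ and $\nu>0$,*

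$$\|b_\lambda-\gamma_\lambda\|+\|g_\lambda-\gamma_\lambda\|=o(1),\qquad\operatorname{tr}H_\lambda=\theta n+o(n),$$

$$\|y-Xb_\lambda-(1-\theta)(y-Xg_\lambda)\|=o(\sqrt n).$$

The proof is in Appendix A.5.

We say that an estimate $\hat b$ *asymptotically minimizes* a function $G$ if

$$\inf_g\{\|\hat b-g\|^2+G(g)-\min G\}\to0\quad\text{in probability.}$$

**Theorem 2.** *Under Assumption B, let $\nu$ be deterministic with $\nu p=O(1)$. For any $J\le\infty$, the estimate $\hat\beta_J(\nu)$ asymptotically minimizes*

$$G_\nu(g)=\|\beta-g\|^2+\frac{2(\sigma^2+\nu p)}{n}\,\pi_{\nu,J}(g).\tag{6}$$

*For $\alpha\ge1$, its distance from the unique minimizer tends to zero in probability.*

The proof is in Appendix A.6. For $J=\infty$, the theorem identifies the exact posterior mean as a Bridge shrinkage of $\beta$. For $\alpha=1$ and any $J$, it gives a soft thresholding of $\beta$.

For $\alpha<1$, there can be many distant minimizers, and their average need not be a minimizer. The proof uses Stein's identity to show that the weights settle near just one of them.

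### 3.1 Tuning $\nu$ by SURE

Suppose that $\log J=o(n)$, and put

$$R=\frac np\Big(\frac{\log J}{c}\Big)^{1/\kappa},\qquad G^r(g)=\|\beta-g\|^2+\frac{\|g\|_\alpha^2}{r}.\tag{7}$$

By (3), $0\le\pi_{\nu,J}(g)-\|g\|_\alpha^2/(2\nu L)\le\log J$. Hence $G_\nu=G^{\theta R}+o(1)$, uniformly in $g$ and in bounded $\nu p$. Since $\theta<1$, the penalty weight is at least $1/R$, and only more draws can lower this floor.

Let $U(r)=\min G^r$, and let $D(r)=\|\beta-g^r\|^2$ for an arbitrarily chosen minimizer $g^r$ of $G^r$.

The criterion of Loría and Bhadra (2022, Theorem 6) is $\|y-X\hat\beta_J\|^2+2\operatorname{tr}\widehat{\operatorname{Var}}(X\beta\mid y)$. The posterior variance of the fit given $\lambda$ is $\sigma^2H_\lambda$, so the criterion equals

$$\mathrm{SURE}(\nu)=\int\{\|y-Xb_\lambda\|^2+2\sigma^2\operatorname{tr}H_\lambda\}\,dw+\mathcal V,\qquad\mathcal V=\int\|Xb_\lambda-X\hat\beta_J\|^2dw .\tag{8}$$

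Such decompositions for mixtures go back to Leung and Barron (2006). Let $\hat\nu$ minimize (8) over $(0,\infty)$ up to $o(n)$, and let $\hat\theta$ be the corresponding value of $\theta$.

**Theorem 3.** *Suppose Assumption B holds and $\log J=o(n)$. Define*

$$Q(\theta)=\sigma^2\theta^2+(1-\theta)^2D(\theta R),\qquad Q^*=\inf_{0<\theta<1}Q(\theta).$$

1. *The tuned estimate $\hat\beta_J(\hat\nu)$ asymptotically minimizes $G^{\hat\theta R}$.*
2. *We have $\mathrm{SURE}(\hat\nu)/n=\sigma^2+Q^*+o_P(1)$, and*
$$\sigma^2\hat\theta^2+(1-\hat\theta)^2\|\hat\beta_J(\hat\nu)-\beta\|^2=Q^*+o_P(1).$$
3. *The tuned estimate is consistent in Euclidean norm if and only if $U(R)\to0$. If $U(R)\not\to0$, no rule for choosing $\nu$ is consistent, even one that knows $\beta$.*

The proof is in Appendix A.7.

### 3.2 The Number of Draws Required

For equal signals the limits are explicit. Let $t_0=\{(1-\kappa)_+/\kappa\}^\kappa$, which is zero for $\alpha\ge1$, and define

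$$\psi(t)=\begin{cases}1-(1-\kappa^2)\,t/t_0,&0\le t<t_0,\\ (1+t^{1/\kappa})^{-2},&t\ge t_0.\end{cases}$$

**Corollary 2.** *In the setting of Theorem 3, let $\beta$ have $s$ nonzero entries, each of magnitude $B/\sqrt s$. Put*

$$\rho=\frac{\log J}{c\,s\,(p/n)^\kappa}.$$

1. *The tuned estimate is consistent if and only if $\rho\to\infty$. If $\rho\to0$, then $\sup_\nu\|\hat\beta_J(\nu)\|\to0$ in probability.*
2. *If $\alpha\ge1$ or $s\to\infty$, then*
$$\|\hat\beta_J(\hat\nu)-\beta\|^2=B^2\psi(\hat\theta^\kappa\rho)+o_P(1),$$
*and $\hat\theta$ minimizes $\sigma^2\theta^2+(1-\theta)^2B^2\psi(\theta^\kappa\rho)$ up to $o_P(1)$.*

The proof is in Appendix A.8. The linear part of $\psi$ occurs only for $\alpha<1$. It corresponds to estimating a fraction $t/t_0$ of the signals at $1-\kappa$ times their size, and missing the rest.

Although a single draw costs only $O(n^2p)$, consistency needs superpolynomially many draws even for $s=1$. It can still need far fewer than the general theory of importance sampling prescribes.

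**Corollary 3.** *Under Assumption B, let $\beta$ be as in Corollary 2, let $\nu p$ be constant, and suppose that $N=s(p/n)^\kappa=o(n)$. If $\log J/N\to\infty$, then $\hat\beta_J$ and $\hat\beta_\infty$ are both consistent, so $\|\hat\beta_J-\hat\beta_\infty\|\to0$ in probability. However, for some constant $C$, the exact posterior $w_\infty$ of $\lambda$ satisfies*

$$\mathrm{KL}(w_\infty\,\|\,\mu)\ge C^{-1}N\,(n/N)^{\alpha/2}$$

*with probability tending to one.*

The proof is in Appendix A.9. For example, take $\alpha=1$, $s$ fixed and $p=n^{1.1}$. The posterior mean is reproduced once $\log J\gg n^{0.1}$, while the divergence is at least of order $n^{0.55}$.

## 4 Comparison with Published Experiments

This comparison is informal. The simulations of Loría and Bhadra (2022) use equicorrelated designs with $n=100$ and $p=1000$, which fall outside Assumption B. They take $\sigma=1$ and ten large signals, with $\|\beta\|^2\approx1010$.

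At these dimensions, $\rho=1$ corresponds to $\log J=100$ for $\alpha=1$, and to $\log J\approx63$ for $\alpha=1/2$. One therefore expects behavior close to ridge regression. Setting $D\equiv B^2$ in Theorem 3 gives $\mathrm{SURE}\approx2n-n/(1+B^2)$, independently of $\alpha$. To discount the common factor in the design, we take $B^2=1010\,(1-\text{correlation})$.

| Correlation | Formula | Reported SURE, over nine values of $\alpha$ |
|---|---|---|
| 0.1 | 199.89 | 199.86 to 199.88 |
| 0.5 | 199.80 | 199.74 to 199.78 |
| 0.9 | 199.02 | 198.76 to 198.90 |

The formula tracks both the level of the reported values and their insensitivity to $\alpha$.

## 5 Conclusion

When $p\gg n$, the number of draws in non-iterative Bridge regression is a regularization parameter. As it grows, the procedure passes from ridge regression to the exact posterior mean through the penalties (2). Tuning $\nu$ cannot compensate for too few draws.

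Our results are asymptotic with $\alpha$ fixed, and the Gaussian results need a polylogarithmic gap between $n$ and $p$. The proportional regime remains open. There the small scales no longer average out, so the answer should depend on the whole mixing law and not only on its mean and tail.

## Appendix A: Proofs

Throughout, $C$ denotes a constant, and inequalities are asserted for large $n$ and $p$.

### A.1 Proof of Lemma 1

Given $T_i$, the density of $\beta_i$ is proportional to $T_i^{1/2}e^{-\omega\beta_i^2T_i/\nu}$. Integrating over $T_i$ gives a density proportional to $e^{-(\omega\beta_i^2/\nu)^a}$, whose variance is $\nu$. Hence $\mathbb E\lambda_i=1$.

For $Y\sim f_a$, de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) gives

$$-\log\mathbb P(Y\le t)\sim(1-a)(a/t)^\kappa\qquad(t\to0).$$

Now $\mathbb P(T_i\le t)$ is a constant multiple of $\mathbb E[Y^{-1/2};Y\le t]$. For $t\le1$ and any $\eta\in(0,1)$, this expectation is at least $\mathbb P(Y\le t)$, and by Hölder's inequality it is at most $C_\eta\mathbb P(Y\le t)^{1-\eta}$. Substituting $t=1/(2\omega x)$ proves the tail estimate.

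Hölder's inequality also gives

$$\sum_i|g_i|^\alpha\le\Big(\sum_ig_i^2/v_i\Big)^a\Big(\sum_iv_i^\kappa\Big)^{1-a},$$

with equality for $v_i\propto|g_i|^{2-\alpha}$. This is the first identity in (3). The second minimum in (3), restricted to $\mathcal I(v)=t$, is therefore

$$t+\frac{\|g\|_\alpha^2}{2\nu}\Big(\frac ct\Big)^{1/\kappa}=t+a\pi_\nu(g)\Big\{\frac{(1-a)\pi_\nu(g)}t\Big\}^{1/\kappa}.$$

This decreases until $t=(1-a)\pi_\nu(g)$, where it equals $\pi_\nu(g)$, and increases afterwards. Minimizing over $t\le\log J$ gives (2). For $\kappa\ge1$, the problem in (3) is jointly convex in $(g,v)$, so its value is convex in $g$. ∎

### A.2 Proof of Lemma 2

We construct $\mathcal G$ independently of $\epsilon$ and prove the claims for each fixed $\epsilon\in(0,1/2]$. A diagonal argument then lets $\epsilon\to0$.

*Part 2.* Since $M^\kappa=(\log p)^{1+\kappa}$, Lemma 1 gives $\mathbb E[e^{(1-\epsilon)c\lambda_1^\kappa};\lambda_1>M]=o(1/p)$. By independence,

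$$\mathbb E[e^{(1-\epsilon)\mathcal I(u)};u\ne0]\le\{1+o(1/p)\}^p-1=o(1).$$

By Markov's inequality, $\int_{u\ne0}e^{(1-\epsilon)\mathcal I(u)}d\mu_J\le1$ with probability tending to one. This gives both claims, because each draw has mass $1/J$ when $J<\infty$. Taking $\epsilon=1/2$ in the display also gives $\mu\{\mathcal I(u)>10k\}\le e^{-5k}$.

*Part 1.* Let $P_i$ be the columns of $P$, let $\bar\xi=\mathbb E\xi_1$, and put $f(\xi)=\|\sum_i(\xi_i-\bar\xi)P_iP_i^T\|$. Note that $\bar\xi\to1$.

For symmetric $p\times p$ matrices $A_i$ and independent random signs,

$$\mathbb E\Big\|\sum_i\pm A_i\Big\|\le\Big(2\Big\|\sum_iA_i^2\Big\|\log2p\Big)^{1/2}$$

(Tropp, 2015, Theorem 4.1.1). Symmetrization therefore gives $\mathbb Ef\le2M\{2\phi(1)\log2p\}^{1/2}$.

For concentration we use a splitting in the manner of Montgomery-Smith (1990). For a unit vector $e$, the numbers $(P_i^Te)^2$ sum to at most one, and the $k$ largest sum to at most $\phi(k)$. Let $h(e)$ be the vector of these numbers with the $k$ largest replaced by zero. Then $\|h(e)\|^2\le\|h(e)\|_\infty\le\phi(k)/k$. The function

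$$f_0(\xi)=\sup_e|h(e)^T(\xi-\bar\xi\mathbf 1)|$$

is thus convex and $\sqrt{\phi(k)/k}$-Lipschitz, and $|f-f_0|\le M\phi(k)$.

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). So, outside an event of probability $e^{-8k}$,

$$\|P[\xi]-P\|\le\delta:=1-\bar\xi+2M\sqrt{2\phi(k)\log2p}+2M\phi(k)+4M\sqrt{\phi(k)} .$$

Assumption A gives $\delta\to0$. Define

$$\mathcal G=\{\lambda:\|P[\xi]-P\|\le\delta,\ \mathcal I(u)\le10k\}.$$

Then $\mu(\mathcal G^c)\le e^{-4k}$. By Cauchy–Schwarz, the integral in part 1 has expectation at most $Ce^{-2k}$, and Markov's inequality finishes this part.

*Part 3.* Put $\eta=\epsilon/3$. Given $v$, define the pattern $m_i=\lfloor v_i\rfloor\mathbf 1\{v_i\ge3M\}$. Let $\mathcal C_m$ be the set of $\lambda\in\mathcal G$ such that $(1-\eta)m_i<\lambda_i\le m_i$ when $m_i>0$, and $\lambda_i\le M$ otherwise. On $\mathcal C_m$,

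$$\mathcal I(u)\le\mathcal I(m)\le\mathcal I(v),\qquad P[\lambda]\succeq(1-\eta)P[\mathbf 1+m].$$

The set $S=\{i:v_i>\eta\}$ has at most $k/(c\eta^\kappa)$ elements, and $v\le(1+\eta)m+\eta\mathbf 1+3M\mathbf 1_S$. By subadditivity, $3M\phi(|S|)\to0$. Hence $P[\mathbf 1+v]\preceq(1+2\eta)P[\mathbf 1+m]$, and $\mathcal C_m$ is contained in the set in part 3.

Define $\eta'>0$ by $1-\eta'=(1-\eta/2)^\kappa$. For large $x$, Lemma 1 gives

$$\mathbb P\{(1-\eta)x<\lambda_1\le x\}\ge e^{-(1-\eta')cx^\kappa}.$$

We also have $\mathbb P(\max_i\lambda_i\le M)\to1$, $\mathcal I(m)\le k$ and $\mu(\mathcal G^c)\le e^{-4k}$. Therefore $\mu(\mathcal C_m)\ge\frac12e^{-(1-\eta')\mathcal I(m)}$.

It remains to show that $\mu_J(\mathcal C_m)\ge\mu(\mathcal C_m)/2$ for all patterns at once. For $J=\infty$ this is trivial. For $m=0$ it follows from $\mu(\mathcal C_0)\to1$ and Markov's inequality.

Nonzero patterns exist only if $\log J\ge cM^\kappa\ge\log p$. Each has at most $\log J$ nonzero entries, all of them integers no larger than $L$. Their number is thus at most $(1+pL)^{\log J}\le e^{C(\log J)^2}$. Each satisfies $J\mu(\mathcal C_m)\ge J^{\eta'}/2$, so the binomial Chernoff bound gives a failure probability of at most $\exp(-J^{\eta'}/16)$. Since $J\ge p$ here, the union bound tends to zero. ∎

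### A.3 Proof of Theorem 1

Work on the event of Lemma 2. Define $\Delta_\lambda=\frac12\log(\det K_\lambda/\det K)$ and

$$q_\lambda=\tfrac12y^TK_\lambda^{-1}y=\min_b\Big\{\frac{\|y-Xb\|^2}{2\sigma^2}+\sum_i\frac{b_i^2}{2\nu\lambda_i}\Big\}.\tag{9}$$

The minimum is attained at $b_\lambda$, and $dw\propto e^{-q_\lambda-\Delta_\lambda}d\mu_J$. For scalars, $\min_{d+g=b}(d^2+g^2/v)=b^2/(1+v)$. Together with (3), this gives

$$F^*=\min_{\mathcal I(v)\le\log J}\{q_{\mathbf 1+v}+\mathcal I(v)\}.\tag{10}$$

*The determinant.* Since $X=XP$, on $\mathcal G$ we have $(1-\epsilon)K\preceq K_\xi\preceq(1+\epsilon)K$. Since $\nu X^TK^{-1}X\preceq I$, Sylvester's identity gives

$$\det\{K+\nu X\operatorname{diag}(u)X^T\}\le\det K\prod_i(1+u_i).$$

Enlarge $\epsilon\to0$ if necessary so that $\log(1+x)\le\epsilon cx^\kappa$ for $x>M$. Then on $\mathcal G$,

$$-\epsilon n\le\Delta_\lambda\le\epsilon n+\epsilon\mathcal I(u).$$

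*The normalizing constant.* Let $Z=\int_{\mathcal G}e^{-q_\lambda-\Delta_\lambda}d\mu_J$, and let $v$ attain (10). Then $\mathcal I(v)\le\min(\log J,F^*)\le k$, so Lemma 2(3) applies. On the set it provides, $q_\lambda\le q_{\mathbf 1+v}/(1-\epsilon)$. Hence

$$-\log Z\le\frac{q_{\mathbf 1+v}}{1-\epsilon}+(1+\epsilon)\mathcal I(v)+\epsilon n+\log4\le\frac{F^*}{1-\epsilon}+\epsilon n+\log4 .\tag{11}$$

*The objective at a draw.* For $\lambda\in\mathcal G$, the bound $\|P[\xi]\|\le1+\epsilon$ gives

$$\|d_\lambda\|^2\le(1+\epsilon)\sum_{i:\,u_i=0}b_{\lambda,i}^2/\lambda_i .$$

By Lemma 2(2), the vector $(1-\epsilon)^{1/\kappa}u$ is feasible in (3). Using it to bound $\pi_{\nu,J}(g_\lambda)$ and comparing with (9), we obtain

$$(1-\epsilon')F(d_\lambda,g_\lambda)\le q_\lambda+(1-\epsilon)\mathcal I(u)$$

for some $\epsilon'=O(\epsilon)$. Lemma 2(2) now yields

$$\int e^{(1-\epsilon')F(d_\lambda,g_\lambda)}\,dw(\lambda\mid\mathcal G)\le2e^{\epsilon n}/Z .$$

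Jensen's inequality and (11) give (5) for $w(\cdot\mid\mathcal G)$. The integrand in (5) is nonnegative, so (5) holds for $w$ as well.

*The remaining weight.* Every $\lambda$ satisfies $e^{-\Delta_\lambda}\le\det(K/\sigma^2)^{1/2}$ and $q_\lambda\ge0$. Lemma 2(1) and (11) then give the bound on $w(\mathcal G^c)$. If $\log J\le k$, a single draw outside $\mathcal G$ would contribute more than $e^{-k}$ to the integral in Lemma 2(1), so there is none. ∎

### A.4 Proof of Corollary 1

For $\alpha\ge1$, convexity of the penalty gives

$$F(d,g)-F^*\ge\|X(d+g)-X(d^*+g^*)\|^2/(2\sigma^2).$$

Part 1 follows from (5) and Jensen's inequality.

For part 2, replace $k$ by a constant multiple so that $\log J\le k$. A draw with $u\ne0$ has $\mathcal I(u)\ge cM^\kappa\gg\log J$, which Lemma 2(2) excludes. Thus $(1-\epsilon)K\preceq K_\lambda\preceq(1+\epsilon)K$ for every draw, and

$$\|Xb_\lambda-Xb_{\mathbf 1}\|=\|\sigma^2(K^{-1}-K_\lambda^{-1})y\|\le\epsilon\|y\|/(1-\epsilon).\qquad∎$$

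### A.5 Proof of Lemma 3

For $m\le l$, the singular values of an $l\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt l$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We use three consequences, each valid with probability tending to one.

First, $\|XX^T/p-I\|=o(1)$.

Second, a union bound gives $\max_{|S|\le k}\|X_S\|^2\le Ck\log p$. Hence $\phi(k)\le Ck(\log p)/p$, Assumption A holds, and Section 2 applies conditionally on $X$.

Third, let $s_0=10k/(cM^\kappa)$. This bounds the support size of $u$ on $\mathcal G$, and $s_0\log p=o(n)$. A union bound for the matrix $[X,z]$ over $e^{o(n)}$ subspaces of dimension $o(n)$ gives

$$\|Xb+tz\|^2=(1+o(1))\,n\,(\|b\|^2+t^2).\tag{12}$$

This holds uniformly over $t\in\mathbb R$ and all $b$ that are a multiple of $\beta$ plus a $2s_0$-sparse vector.

Now fix $\lambda\in\mathcal G$. In operator norm, $K_\xi=(\sigma^2+\nu p)(I+o(1))$. Minimize (9) first over the coordinates outside the support of $u$. This shows that $g_\lambda$ minimizes

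$$(y-Xg)^TK_\xi^{-1}(y-Xg)+\sum_ig_i^2/(\nu u_i)$$

over $g$ supported in that support, and that $y-Xb_\lambda=\sigma^2K_\xi^{-1}(y-Xg_\lambda)$. By (12), the last display multiplied by $(\sigma^2+\nu p)/n$ equals $(1+o(1))\Phi(g)$, where

$$\Phi(g)=\sigma^2+\|\beta-g\|^2+\sum_i\frac{p\,g_i^2}{\theta nu_i}.$$

The quadratic $\Phi$ is minimized at $\gamma_\lambda$, with $\Phi(\gamma_\lambda)\le\sigma^2+B^2$ and $\Phi(g)-\Phi(\gamma_\lambda)\ge\|g-\gamma_\lambda\|^2$. Hence $\|g_\lambda-\gamma_\lambda\|=o(1)$. In particular $\|y-Xg_\lambda\|=O(\sqrt n)$, and the claim about residuals follows.

Next, (9) gives

$$\|b_\lambda-g_\lambda\|^2\le2\nu Mq_\lambda\le\nu M\,y^TK_\xi^{-1}y\le CMn/p\to0 .$$

Finally, $\sigma^2(K_\xi^{-1}-K_\lambda^{-1})$ has rank at most $s_0$ and norm at most one. Therefore $\operatorname{tr}H_\lambda=\theta n+o(n)$. ∎

### A.6 Proof of Theorem 2

Work on the event of Lemma 3. Steps 1 and 2 are uniform over $\nu p\le A$, for any fixed $A$.

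*Step 1: the draws nearly minimize $G_\nu$.* Put $\tau=2(\sigma^2+\nu p)/n$. We have

$$\min_dF(d,g)=\tfrac12(y-Xg)^TK^{-1}(y-Xg)+\pi_{\nu,J}(g).$$

So (12) gives $\tau\min_dF(d,g)=(1+o(1))\{\sigma^2+G_\nu(g)\}$ for every $s_0$-sparse $g$. By (3),

$$\min G_\nu=\min_{\mathcal I(v)\le\log J}\Big\{\sum_i\frac{\beta_i^2}{1+\theta nv_i/p}+\tau\mathcal I(v)\Big\}\le B^2 .$$

An optimal $v$ has $\mathcal I(v)\le B^2/\tau\le k$, so at most $s_0$ of its entries exceed $M$. Setting the other entries to zero raises the objective by at most $B^2nM/p=o(1)$. Hence $G_\nu$ has an $s_0$-sparse $o(1)$-minimizer, and $\tau F^*\le\sigma^2+\min G_\nu+o(1)$.

In particular $F^*=O(n)=o(k)$, so Theorem 1 applies. Since $\tau n$ is bounded, it gives

$$\int_{\mathcal G}\{G_\nu(g_\lambda)-\min G_\nu\}\,dw=o(1).\tag{13}$$

*Step 2: the spread of the draws.* By (9), $\|b_\lambda\|^2e^{-q_\lambda}\le2\nu\|\lambda\|_1q_\lambda e^{-q_\lambda}\le A\|\lambda\|_1/p$. Also $\log\det(K/\sigma^2)=O(n)$. Lemma 2(1) and (11) give

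$$\int_{\mathcal G^c}(1+\|b_\lambda\|^2)\,dw\le e^{O(n)-k}=o(1).\tag{14}$$

For $\lambda,\lambda'\in\mathcal G$, Lemma 3 and (12) give

$$\|Xb_\lambda-Xb_{\lambda'}\|^2/n=(1-\theta)^2\|b_\lambda-b_{\lambda'}\|^2+o(1).$$

Integrate against $w\otimes w$, using (14) and the bound $\|Xb_\lambda\|\le\|y\|$ outside $\mathcal G$. This yields

$$\mathcal V/n=(1-\theta)^2\int\|b_\lambda-\hat\beta_J\|^2dw+o(1).\tag{15}$$

*Step 3: the spread vanishes for deterministic $\nu$.* The gradient of $-q_\lambda$ in $y$ is $(H_\lambda y-y)/\sigma^2$. Hence the map $y\mapsto X\hat\beta_J$ has divergence $\int\operatorname{tr}H_\lambda\,dw+\mathcal V/\sigma^2$. Its Jacobian has norm at most $1+\|y\|^2/\sigma^2$. The identity of Stein (1981), applied conditionally on $X$ and the draws, therefore gives

$$\mathbb E\mathcal V=\mathbb E\int\zeta_\lambda\,dw,\qquad\zeta_\lambda=\sigma z^TH_\lambda y-\sigma^2\operatorname{tr}H_\lambda .$$

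By polarization in (12), both $\sigma z^Ty$ and $\sigma z^T(y-Xg_\lambda)$ equal $n\sigma^2+o(n)$. Lemma 3 then gives $\zeta_\lambda=o(n)$ uniformly on $\mathcal G$.

For every $\lambda$ we have $|\zeta_\lambda|/n\le\sigma\|z\|\|y\|/n+\sigma^2$, and this bound is bounded in $L^2$. By (14) and uniform integrability, $\mathbb E\mathcal V=o(n)$. Since $\mathcal V\ge0$,

$$\mathcal V=o_P(n).\tag{16}$$

Because $1-\theta$ is bounded away from zero, (13) through (16) and Lemma 3 give

$$\int_{\mathcal G}\{\|\hat\beta_J-g_\lambda\|^2+G_\nu(g_\lambda)-\min G_\nu\}\,dw=o_P(1).$$

As $w(\mathcal G)\to1$, the first claim follows. For $\alpha\ge1$, the minimizer $g^*$ satisfies $G_\nu(g)-\min G_\nu\ge\|g-g^*\|^2$, which gives the second. ∎

### A.7 Proof of Theorem 3

The function $rU(r)=\min_g\{r\|\beta-g\|^2+\|g\|_\alpha^2\}$ is concave, with supergradient $D(r)\in[0,B^2]$. For any $g$, put $e=G^r(g)-U(r)$. For any $r'>0$,

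$$r\|\beta-g\|^2+\|g\|_\alpha^2\le r'U(r')+(r-r')D(r')+re,\qquad r'\|\beta-g\|^2+\|g\|_\alpha^2\ge r'U(r').$$

Subtract these, and take $r'=(1+\eta)^{\pm1}r$ with $\eta>0$. This gives

$$D\big((1+\eta)r\big)-e/\eta\le\|\beta-g\|^2\le D\big(r/(1+\eta)\big)+(1+1/\eta)e .\tag{17}$$

Since $\log J\le k$, every draw lies in $\mathcal G$. Put $\ell(\theta)=\int\|\beta-g_\lambda\|^2dw$. By (8), (12) and Lemma 3, uniformly over all $\nu>0$,

$$\mathrm{SURE}(\nu)/n=\sigma^2+\sigma^2\theta^2+(1-\theta)^2\ell(\theta)+\mathcal V/n+o(1).\tag{18}$$

For $\theta$ bounded away from one, (13) holds with $G^{\theta R}$ in place of $G_\nu$. So (17) gives, uniformly over such $\theta$ and for fixed $\eta$,

$$D\big((1+\eta)\theta R\big)-o(1)\le\ell(\theta)\le D\big(\theta R/(1+\eta)\big)+o(1).\tag{19}$$

*Parts 1 and 2.* Since $D\le B^2$, we have $Q^*\le\sigma^2B^2/(\sigma^2+B^2)$. Fix $\theta_1<1$ with $\theta_1^2>B^2/(\sigma^2+B^2)$, and fix $\eta$ with $(1+\eta)\theta_1<1$.

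Choose a deterministic $\theta^*$ with $Q(\theta^*)\le Q^*+1/n$, so that $\theta^*\le\theta_1$. Evaluate (18) at $(1+\eta)\theta^*$, using (16) and (19). This gives

$$\mathrm{SURE}(\hat\nu)/n\le\sigma^2+(1+\eta)^2Q^*+o_P(1).$$

As $\eta$ is arbitrary, $\mathrm{SURE}(\hat\nu)/n\le\sigma^2+Q^*+o_P(1)$. By (18), it follows that $\hat\theta\le\theta_1$ with probability tending to one. We may therefore apply (19) at $\hat\theta$:

$$\sigma^2\hat\theta^2+(1-\hat\theta)^2\ell(\hat\theta)\ge\frac{Q((1+\eta)\hat\theta)}{(1+\eta)^2}-o(1)\ge\frac{Q^*}{(1+\eta)^2}-o(1).$$

Comparing the two bounds through (18) shows that

$$\sigma^2\hat\theta^2+(1-\hat\theta)^2\ell(\hat\theta)=Q^*+o_P(1),$$

and that $\mathcal V=o_P(n)$ at $\hat\nu$. By (15) and Lemma 3, $\int\|g_\lambda-\hat\beta_J(\hat\nu)\|^2dw=o_P(1)$. Together with (13), this proves part 1. It also gives $\ell(\hat\theta)=\|\hat\beta_J(\hat\nu)-\beta\|^2+o_P(1)$, which proves part 2.

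*Part 3.* We have $D(\theta R)\le U(\theta R)\le U(R)/\theta$. So $U(R)\to0$ implies $Q^*\to0$. Part 2 then gives $\hat\theta\to0$ and consistency.

For the converse, (3) gives

$$U(r)=\min_{\|v\|_\kappa\le r}\sum_i\frac{\beta_i^2}{1+v_i}.\tag{20}$$

By Lemma 2(2), $\|\theta nu/p\|_\kappa\le2R$ for every draw and every $\nu$. Thus

$$\beta^T(\beta-\gamma_\lambda)\ge U(2R)\ge U(R)/2 .\tag{21}$$

Averaging over $w$ and using Lemma 3, we obtain $B\inf_\nu\|\hat\beta_J(\nu)-\beta\|\ge U(R)/2-o_P(1)$. ∎

### A.8 Proof of Corollary 2

Put $f(t)=1/(1+t^{1/\kappa})$, and note that $\rho=R^\kappa/s$. By (20),

$$U(r)=B^2\min\Big\{\frac1s\sum_{i=1}^sf(t_i):\ t_i\ge0,\ \frac1s\sum_{i=1}^st_i\le\frac{r^\kappa}s\Big\}.$$

*Part 1.* At $r=R$, at least half of the $t_i$ are at most $2\rho$. Hence $B^2f(2\rho)/2\le U(R)\le B^2f(\rho)$, and Theorem 3(3) gives the criterion for consistency.

For every $\eta>0$ we have $1-f(t)\le\eta^{1/\kappa}+t/\eta$. So $\rho\to0$ implies $U(2R)\to B^2$. By (21), uniformly over the draws and $\nu$,

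$$\|\gamma_\lambda\|^2\le\beta^T\gamma_\lambda\le B^2-U(2R)\to0 .$$

Lemma 3 completes this part.

*Part 2.* We first find the greatest convex minorant $\check f$ of $f$. If $\kappa\ge1$, then $f$ is convex and $\check f=f$. If $\kappa<1$, differentiation shows that $(1-f(t))/t$ is maximized at $t_0$, that $f(t_0)=\kappa$, and that $f$ is convex on $[t_0,\infty)$. Hence $\check f(t)=1-(1-\kappa)t/t_0$ on $[0,t_0]$, and $\check f=f$ beyond $t_0$.

Let $t=r^\kappa/s$. Jensen's inequality gives $U(r)\ge B^2\check f(t)$. For $t\ge t_0$, equality is attained by taking all $t_i=t$. For $t<t_0$, take $\lfloor st/t_0\rfloor$ of the $t_i$ equal to $t_0$ and the rest zero. This attains the bound within $B^2/s$.

So the concave functions $x\mapsto xU(s^{1/\kappa}x)$ converge pointwise to $B^2x\check f(x^\kappa)$. The limit is differentiable, with derivative $B^2\psi(x^\kappa)$. The supergradients $D(s^{1/\kappa}x)$ therefore converge pointwise to this derivative. They are monotone with values in $[0,B^2]$, and the limit decreases continuously from $B^2$ to $0$. Hence the convergence is uniform:

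$$\sup_{r>0}|D(r)-B^2\psi(r^\kappa/s)|\to0 .$$

The loss formula now follows from Theorem 3(1), (17), and the uniform continuity of $\psi$ as a function of $\log t$. The statement about $\hat\theta$ follows from Theorem 3(2). ∎

### A.9 Proof of Corollary 3

We have $\|\beta\|_\alpha^2/\nu=B^2s^{1/\kappa}/\nu=O(nN^{1/\kappa})$. Take $\mathcal I(v)=t=\min(\log J,\sqrt{nN})$ in (3). Then

$$\pi_{\nu,J}(\beta)\le t+O\{n(N/t)^{1/\kappa}\}=o(n).$$

Thus $\min G_\nu\to0$. By (13), (14) and Lemma 3,

$$\int\|b_\lambda-\beta\|^2dw=o_P(1).\tag{22}$$

This proves consistency, including for $J=\infty$.

For the divergence, let $(\tilde\beta,\lambda)$ follow the exact posterior, and put $x_i=\omega\tilde\beta_i^2/\nu$. Given $\tilde\beta$, the variable $T_i$ has density proportional to $e^{-x_it}f_a(t)$, with mean $ax_i^{a-1}$. Since $c\lambda_i^\kappa=(1-a)(a/T_i)^\kappa$, Jensen's inequality gives

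$$\mathbb E[c\lambda_i^\kappa\mid\tilde\beta]\ge(1-a)x_i^a .$$

Given $\lambda$, the variable $\tilde\beta_i$ is symmetric about $b_{\lambda,i}$, so $\mathbb E[|\tilde\beta_i|^\alpha\mid\lambda]\ge|b_{\lambda,i}|^\alpha/2$.

Let $S$ be the support of $\beta$. If $\|b_\lambda-\beta\|^2\le B^2/8$, then $|b_{\lambda,i}|\ge B/(2\sqrt s)$ for at least half of the $i\in S$. By (22), with probability tending to one,

$$\int\sum_{i\in S}c\lambda_i^\kappa\,dw_\infty\ge C^{-1}s(p/s)^a .$$

Apply the entropy inequality $\mathrm{KL}(w_\infty\|\mu)\ge\int h\,dw_\infty-\log\int e^h\,d\mu$ with $h=\frac12\sum_{i\in S}c\lambda_i^\kappa$. The last term is $O(s)$ by Lemma 1, and this is negligible because $p/s\to\infty$. Finally, $s(p/s)^a=N(n/N)^a$. ∎
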